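# The most probable annotation problem in fixed HMMs is universal for NP optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In sequence annotation, a hidden Markov model (HMM) is fixed in advance, and each input sequence must be given the labeling of largest total probability. Brejová, Brown and Vinař showed that this exact decoding problem is NP-hard for one HMM and polynomial for many others, and asked how to tell the two kinds apart. We show that fixed HMMs realize every complexity that an NP optimization problem can have. There is a single HMM with two labels and one free parameter such that every NP optimization problem is polynomial-time equivalent to decoding it for some rational value of the parameter. Hence, if P ≠ NP, some HMMs are neither polynomial nor NP-hard to decode, and neither of these two kinds can be recursively enumerated. We also determine where this behavior begins. A fixed HMM can be decoded in polynomial time if annotations of length $n$ have $O(n)$ state paths, or if they have polynomially many paths and each label has at most two states. With three states per label and $O(n^2)$ paths, or with two states per label and no bound on paths, every NP optimization problem with lexicographic tie-breaking occurs.

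*Keywords:* Hidden Markov models; Sequence annotation; Universality; NP-intermediate problems; Degree of ambiguity

## 1. Introduction

We characterize the computational problems that arise as the most probable annotation problem of a fixed hidden Markov model. Up to efficient reductions, they are exactly the NP optimization problems. We then determine how many states per label, and how many paths per annotation, a model needs before this happens.

An HMM used for annotation has a label on each state, and the probability of an annotation is the sum over all state paths that carry it. When this sum has a single term, the Viterbi algorithm finds the best annotation. Realistic models of genes and proteins often have many paths per annotation, which is known as the *multiple path problem*.

Brejová, Brown and Vinař [4] observed that in applications only the sequence varies, so each HMM defines its own computational problem. They constructed one HMM for which this problem is NP-hard, and gave polynomial-time algorithms for a growing sequence of classes of HMMs. They left open how to decide whether a given model is polynomial or NP-hard.

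We answer this question. We construct one HMM whose initial distribution depends on a parameter $\theta$. For every NP optimization problem, every interval of parameters contains a rational $\theta$ for which decoding is equivalent to that problem. The equivalence goes in both directions: the model is as hard as the chosen problem, and on no input is it harder. If P ≠ NP, it follows that some HMMs are neither polynomial nor NP-hard, and that the question is undecidable. Moreover, no effective list of sufficient conditions can then cover all tractable models.

Some restrictions do prevent this behavior. We give two new exact algorithms, each polynomial for a fixed HMM. One applies when the number of paths per annotation grows at most linearly. The other applies when it grows polynomially and no label has more than two states. Every weaker pair of bounds on the degree of growth and on the states per label admits all NP optimization problems, provided ties between optimal solutions are broken lexicographically.

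## 2. Background and related work

An HMM $H$ has a finite set of states $V$, an initial distribution $\iota$, transition probabilities $a(u,v)$, emission probabilities $e_v(\sigma)$ over an alphabet $\Sigma$, and a label $\lambda(v)\in\Lambda$ for each state. All probabilities are rational. The initial distribution takes the place of a silent start state, and we use no other silent states. For a sequence $X=X_1\dots X_n$ and an annotation $L=L_1\dots L_n$,

$$\Pr(X,L)=\sum_{\pi:\ \lambda(\pi_i)=L_i\text{ for all }i}\iota(\pi_1)e_{\pi_1}(X_1)\prod_{i=2}^n a(\pi_{i-1},\pi_i)e_{\pi_i}(X_i).$$

The problem DECODE$(H)$ is to find, given $X$, an annotation $L$ that maximizes $\Pr(X,L)$. We write $X\otimes L$ for the word $(X_1,L_1)\dots(X_n,L_n)$. Logarithms are binary, $\tilde O$ hides polylogarithmic factors, and $\mathbf 1$ is the all-ones column vector.

When the model is part of the input, NP-hardness was shown by Lyngsø and Pedersen [13]; see also Casacuberta and de la Higuera [5]. For a fixed model it was shown in [4], and Nánási et al. [14] proved hardness for other decoding criteria. These results are lower bounds only. An equivalence also requires control of the optimal annotation on every sequence, including sequences that no reduction would produce.

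De Campos [7] gave a fully polynomial-time approximation scheme for the MAP problem in Bayesian networks of bounded treewidth and bounded domain size. It applies to every fixed HMM. Superpolynomial hardness, both here and in [4], must therefore rest on very small relative differences between probabilities.

Several of our tools come from automata theory.

- Comparing two strings through a quadratic function of their binary values is classical in undecidability proofs for probabilistic automata [15]. It is also used in [4].
- The emptiness problem for these automata is undecidable with quadratic ambiguity [9], and even with linear ambiguity [6]. Rote [16] shows that it is undecidable when only the initial distribution varies.
- Describing computations by several string equalities is a standard idea (see [3]).
- Almagor et al. [1] use runs that profit from finding an error in an alleged computation.

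Finally, Feder and Vardi [8] ruled out dichotomies for certain logically defined classes by showing that they contain an equivalent of every NP problem. We draw the same kind of conclusion for HMMs.

## 3. Measuring the multiple path problem

In this section, we introduce two measures of the multiple path problem and state our classification. We then give a normalization lemma used in both of our constructions.

### *3.1. Width, degree, and the classification*

**Definition 1** *(Width and degree).* The *width* of an HMM is the largest number of states with the same label. Its *degree* is the least integer $d\ge 0$ such that every pair $(X,L)$ of length $n$ has $O(n^d)$ state paths of non-zero probability, or $\infty$ if there is no such integer. We let $\mathcal H(k,d)$ be the class of HMMs of width at most $k$ and degree at most $d$.

Both measures depend only on the labels and on which probabilities are non-zero. The degree can be computed in polynomial time [18].

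For example, take several submodels, each with one state per label. A mixture of them has degree 0; these are the models of [4, Section 5.4]. Joining two submodels in series, to model one unannotated change in sequence composition, gives degree at most 1. Joining three in series gives width 3 and degree at most 2.

**Definition 2** *(Objectives).* An *objective* $f$ is given by a deterministic multitape Turing machine and a time bound $t(\ell)=c_0(\ell+2)^{c_1}\lceil\log(\ell+2)\rceil^{c_2}$, with integers $c_0,c_1\ge1$ and $c_2\ge0$. For an *instance* $x\in\{0,1\}^*$ and a *solution* $y\in\{0,1\}^{t(|x|)}$, the value $f(x,y)$ is the binary number output by the machine on $(x,y)$ if it halts within $t(|x|)$ steps, and 0 otherwise. The objective is *quasi-linear* if $c_1=1$.

The problem MAX$(f)$ asks for any $y$ that maximizes $f(x,y)$. The problem LEXMAX$(f)$ asks for the lexicographically greatest such $y$.

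Every NP search or optimization problem can be written as MAX$(f)$. Unless stated otherwise, our reductions make at most one query, and they must work with any correct answer to it. Two problems are *equivalent* if each reduces to the other.

**Theorem 3** *(Classification). Let $k\in\{1,2,\dots,\infty\}$ and $d\in\{0,1,\dots,\infty\}$.*

*(a) If $k=1$, or $d\le1$, or $k=2$ and $d<\infty$, then every HMM in $\mathcal H(k,d)$ can be decoded in polynomial time. The exponent may depend on the HMM.*

*(b) In all other cases $\mathcal H(k,d)$ is universal: from any objective $f$ one can construct $H\in\mathcal H(k,d)$ such that* DECODE$(H)$ *and* LEXMAX$(f)$ *are polynomial-time equivalent.*

| | $d\le 1$ | $2\le d<\infty$ | $d=\infty$ |
|---|---|---|---|
| $k=1$ | polynomial | polynomial | polynomial |
| $k=2$ | polynomial | polynomial | universal |
| $k\ge3$ | polynomial | universal | universal |

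**Proof.** An HMM of width 1 has degree 0, so (a) follows from Theorems 13 and 14. Every remaining class contains $\mathcal H(2,\infty)$ or $\mathcal H(3,2)$, so (b) follows from Theorem 8. □

### *3.2. From weighted automata to HMMs*

A *weighted automaton* over $\Sigma\times\Lambda$ consists of an initial row vector $\alpha$, a final column vector $\varphi$, and a square matrix $M_\gamma$ for each letter $\gamma$. All entries are non-negative rationals. The *score* of a word $w$ is $S(w)=\alpha M_{w_1}\cdots M_{w_n}\varphi$. A *run* on $w$ is a sequence of states $q_0,\dots,q_n$ with $\alpha(q_0)>0$ and $M_{w_i}(q_{i-1},q_i)>0$ for all $i$. We put no condition on $\varphi(q_n)$.

As in [4], we turn weights into probabilities by adding an error state. We also need the new sequences created by this step to be easy to decode.

**Lemma 4.** *From a weighted automaton one can construct an HMM over $\Sigma\cup\{!,\bot\}$ and a constant $c>0$ with the following properties.*

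*(a) Let $X\in\Sigma^n$, $n\ge1$ and $j\ge0$. In the sequence $X\,!\,\bot^j$, the labels of the last $j+1$ positions are forced. The annotation that gives $X$ the labels $L\in\Lambda^n$ has probability $c^{n+1}S(X\otimes L)$, and annotations not of this form have probability zero.*

*(b) All other sequences can be decoded in linear time.*

*(c) The HMM has one state with label $\lambda$ for each non-zero column of each matrix $M_{(\sigma,\lambda)}$. It has three more states, which may be given any labels, old or new. If the automaton has $O(n^d)$ runs on each word of length $n$, then the HMM has degree at most $d$.*

*(d) If $\alpha$ is an affine function of $\theta\in[0,1]$, then so is the initial distribution, and nothing else in the HMM depends on $\theta$.*

**Proof.** For each letter $\gamma=(\sigma,\lambda)$ and each non-zero column $q$ of $M_\gamma$, create an *ordinary* state $(q,\gamma)$. It has label $\lambda$ and always emits $\sigma$. Its initial probability is $c\,(\alpha M_\gamma)(q)$. It moves to $(q',\gamma')$ with probability $cM_{\gamma'}(q,q')$, and to a state *end* with probability $c\varphi(q)$.

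The state *end* emits ! and moves to a state *error*, which emits $\bot$ forever. A third state, *free*, has initial probability $1/2$, emits a uniform symbol of $\Sigma$, and loops with probability $1/2$. All unassigned initial and transition probability goes to *error*.

Let $\delta=1/(8|\Sigma|)$. Choose $c$ so small that the ordinary states have total initial probability at most $\delta$, and each of them moves to *error* with probability at least $1-\delta$. In case (d), choose a value that works for both $\theta=0$ and $\theta=1$. Properties (a), (c) and (d) now follow from the construction.

For (b), consider a sequence in $\Sigma^n\bot^j$ with $n\ge1$. The path through *free* has probability at least $(4|\Sigma|)^{-n}$. All other paths together have probability at most $\delta^n$, so the annotation of the path through *free* is optimal. A sequence $\bot^j$ has a single path. Every remaining sequence has probability zero, and then any annotation is optimal. □

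## 4. Every NP optimization problem is a decoding problem

We give two constructions. The first uses one fixed set of states for all problems, allows ties, and loses only polylogarithmic factors. The second reaches the smallest possible width.

### *4.1. A universal HMM with one parameter*

**Theorem 5.** *There is a family of HMMs $H_\theta$, $0\le\theta\le1$, with two labels, four symbols and degree at most 2, whose members differ only in their initial distributions $(1-\theta)\iota_0+\theta\iota_1$, and which has the following property. From an objective $f$ with time bound $t$ and a non-empty open subinterval of $(0,1)$ with rational endpoints, one can compute a dyadic rational $\theta$ in the interval such that:*

*(i)* MAX$(f)$ *reduces to* DECODE$(H_\theta)$ *in time $\tilde O(t(|x|))$ on instance $x$;*

*(ii)* DECODE$(H_\theta)$ *reduces to* MAX$(f)$ *in time $\tilde O(n)$ on sequences of length $n$.*

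In the proof, a *transducer* is a deterministic finite automaton that writes a possibly empty string on each transition. At the end it writes one more string, which depends on its last state. Transducers are closed under composition. For a binary string $s$, let $[s]=\sum_i s_i2^{-i}$. The map $s\mapsto[s1]$ is injective.

**Proof.** The annotation will contain a program, a solution, and a certified run of the program on that solution. The parameter $\theta$ will select the program.

*The universal machine.* Fix a machine $U$ whose input has the form $P\#N\#x\#y$, with four binary strings. It reads the description of a machine $Q$ from the right end of $P$ and ignores the rest of $P$. It then simulates $Q$ on $(N,x,y)$ and returns the binary output of $Q$. On malformed inputs it does not halt. By the simulation of Hennie and Stearns [10] (see [2, Theorem 1.9]), we may assume that if $Q$ takes at most $T\ge|Nxy|$ steps, then $U$ takes $O(T\log T)$ steps. The constant depends on $P$.

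Lemma 7 below provides *certificates* for $U$. These are strings $C$ defined by finitely many equations between outputs of transducers. A certificate guarantees that $U$ halts on an input $\mathrm{in}(C)$ with output $\mathrm{out}(C)$, and both of these strings are extracted by transducers. A run of $T$ steps has a certificate of length $O(T\log T)$.

*Valid annotations.* Let $\Sigma=\Lambda=\{0,1\}$, and let $w=X\otimes L$ have length $n$. Write $\widehat C$ for the encoding of $C$, followed by an end marker, in a fixed binary block code. We call $L$ *valid* for $X$ if the following conditions hold.

1. $L=1^\ell\,0\,\widehat C\,R$, where $R$ is a binary string and $C$ is a certificate with $\mathrm{in}(C)=P\#N\#x\#y$.
2. $x=X_1\dots X_\ell$, and $N$ is $R$ without its leading zeros.
3. $R$ represents the number $n$ in binary.
4. $[P1]=\theta$.

Conditions 1 and 2 amount to a fixed number $J$ of equations between outputs of transducers reading $w$. In particular, the format of $L$ is tested by comparing a transducer that writes 1 exactly when the format is right with one that always writes 1. Encode both sides of the $j$th equation in binary, append 1, and let $g_j(w)$ and $h_j(w)$ be the resulting fractions. The equation holds exactly when $g_j=h_j$.

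Three more transducers give the fractions

$$p(w)=[P1],\qquad r(w)=[0^{n-|R|}R],\qquad v(w)=[\mathrm{out}(C)].$$

Their values when condition 1 fails do not matter. Condition 3 says that $r=n2^{-n}$, and condition 4 says that $p=\theta$.

*The score.* Choose an integer $\kappa\ge1$ such that each of our transducers writes at most $\kappa n$ bits on words of length $n\ge1$. Put $\eta=4^{-\kappa}$ and define

$$\begin{aligned}S_\theta(w)={}&\sum_{j=1}^J\bigl(g_j+(1-h_j)\bigr)\bigl(h_j+(1-g_j)\bigr)+(1-p)(1+p)+2\theta p\\&+(1-r)(1+r)+2\,(n2^{-n})\,r+\eta^n v.\end{aligned}\tag{1}$$

By Lemma 6, each of our fractions and its complement is the score of a weighted automaton with at most $n+1$ runs. The same holds for $n2^{-n}$: use a start state and a final state, with a loop on each and a transition from the first to the second, all of weight $1/2$. Constants and $\eta^n$ need one state each.

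The disjoint union of two automata adds their scores and their numbers of runs. The product automaton multiplies both. Hence $S_\theta$ is the score of an automaton with $O(n^2)$ runs. The parameter $\theta$ occurs only as a factor in the initial vector of the component for $2\theta p$. Lemma 4 turns this automaton into the family $H_\theta$, where we give the three extra states the label 0.

Completing the squares in (1) gives

$$S_\theta(w)=K_n-\sum_{j=1}^J(g_j-h_j)^2-(p-\theta)^2-(r-n2^{-n})^2+\eta^n v,\tag{2}$$

where $K_n=J+2+\theta^2+n^24^{-n}$. Suppose that $\theta$ is dyadic and $n$ is large enough. Then every difference in (2) is an integer multiple of $2^{-\kappa n}$, so every non-zero square is at least $\eta^n$. Since $0\le v<1$, an invalid annotation scores less than $K_n$. A valid annotation scores exactly $K_n+\eta^nv$.

*Choosing the parameter.* Let $\nu(\ell)=t(\ell)\lceil\log t(\ell)\rceil^4$, a strictly increasing function. Let $Q$ be a machine that, on input $(N,x,y)$, checks that

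$$\nu(|x|)\le N<\nu(|x|+1)\quad\text{and}\quad |y|=t(|x|).$$

If a check fails, $Q$ does not halt. Otherwise it outputs $f(x,y)$ on exactly $t(|x|)$ bits, most significant first. Choose a binary prefix all of whose extensions have their fractions in the given interval. Let $P$ be this prefix followed by the description of $Q$, and set $\theta=[P1]$.

Consider $X\in\{0,1\}^n$ for large $n$. Define $\ell$ by $\nu(\ell)\le n<\nu(\ell+1)$, and put $x=X_1\dots X_\ell$ and $t=t(\ell)$. By conditions 1–4, every valid annotation certifies a halting run of $Q$ on $(n,x,y)$ for some $y\in\{0,1\}^t$. It therefore has $v=2^{-t}f(x,y)$.

Conversely, take any $y\in\{0,1\}^t$. The machine $Q$ needs $O(t\log t)$ steps, so $U$ needs $O(t\log^2t)$ steps and the certificate has length $O(t\log^3t)$. Since $n\ge t\log^4t$ and $n$ is large, there is room for $1^\ell0$, for $\widehat C$, and for the binary representation of $n$. Leading zeros of $R$ fill the remaining positions. Thus every $y$ occurs in a valid annotation, which can be computed in time $\tilde O(n)$.

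The annotations of maximum score are therefore exactly the valid ones whose solution $y$ is optimal for $x$.

For (i), pad $x$ with zeros to length $\nu(|x|)$, append !, decode, and read off $y$. For (ii), by Lemma 4(b) we only need to consider sequences $X\,!\,\bot^j$. Extract $x$ from $X$, obtain an optimal $y$, and build its annotation. In both reductions, a fixed table handles the finitely many $x$ or $X$ that are too short for the estimates above. □

**Lemma 6.** *If $g$ is a transducer with binary output, then $[g(w)]$ and $1-[g(w)]$ are scores of weighted automata with at most $|w|+1$ runs on $w$.*

**Proof.** Use the states of $g$, with initial weight 1 on its start state. Add a state *done*, which loops with weight 1 on every letter and has final weight 1. If $g$ moves from $q$ to $q'$ and writes $s$, give that transition weight $2^{-|s|}$. Add a transition on the same letter from $q$ to *done* with weight $[s]$. Give $q$ the final weight $[s_q]$, where $s_q$ is the string written when $g$ stops in $q$.

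Let $s_i$ be the string written at step $i$, and let $\mu_i=2^{-|s_1\dots s_i|}$. If $g$ stops in $q$, the score is $\sum_i\mu_{i-1}[s_i]+\mu_n[s_q]=[g(w)]$.

For the complement, replace $[s]$ by $1-2^{-|s|}-[s]\ge0$, and replace $[s_q]$ by $1-[s_q]$. The two scores then add up to $\sum_i(\mu_{i-1}-\mu_i)+\mu_n=1$. In both automata, a run is determined by the time, if any, at which it enters *done*. □

**Lemma 7.** *For every deterministic multitape Turing machine $U$, there are transducers* in *and* out *and finitely many pairs of transducers with the following properties. Call a string $C$ a certificate if, in every pair, the two transducers have the same output on $C$.*

*(a) If $C$ is a certificate, then $U$ halts on $\mathrm{in}(C)$ with output $\mathrm{out}(C)$.*

*(b) If $U$ halts on $I$ within $T\ge\max(|I|,2)$ steps, then a certificate of length $O(T\log T)$ with $\mathrm{in}(C)=I$ can be computed in time $\tilde O(T)$.*

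**Proof.** Replace each tape by two stacks with bottom markers. We obtain a stack machine that reads its input once, simulates $U$, writes its output once, and empties all its stacks, in $O(T)$ steps. Each step reads, writes, pushes or pops one letter, and the end of the input is read as a special letter.

A *trace* is a list of such steps, recording the control states and the letters involved. A finite automaton can check that a trace follows the finite control from the start to the halting state. Such a trace is a true run exactly when, for each stack, the word $u$ of its pushes and pops is well nested. The transducers in and out copy the input and output letters from the trace. It remains to certify nesting.

The *height* of a prefix of $u$ is its number of pushes minus its number of pops. The *level* of an operation is the smaller of the heights before and after it. Call a word *flat* if it is a concatenation of pairs "push $b$, pop $b$". A word of total height zero is well nested exactly when it has no operation of negative level and the operations of each level form a flat word.

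Let $\mathrm{even}(u)$ and $\mathrm{odd}(u)$ be the subsequences of operations of even and of odd level. Transducers compute them by keeping the height modulo 2. Put $\mathrm{split}(u)=\mathrm{even}(u)\,\mathrm{odd}(u)$.

We claim that $u$ is well nested if and only if $\mathrm{split}(u)$ is. If the total height is not zero, neither word is. So assume that it is zero. When a prefix of $u$ has height $h$, the corresponding prefixes of $\mathrm{even}(u)$ and $\mathrm{odd}(u)$ have heights $\lceil h/2\rceil$ and $\lfloor h/2\rfloor$. Both subsequences therefore end at height zero. The operations of level $j$ in $\mathrm{split}(u)$ are those of level $2j$ in $u$, followed by those of level $2j+1$. Each of these two lists has even length, so their concatenation is flat exactly when both are. This proves the claim.

The same calculation shows that splitting a well-nested word changes its maximum height from $D$ to $\lceil D/2\rceil$. Hence $u$ is well nested exactly when $\mathrm{split}^m(u)$ is flat for some $m\ge1$, and $m=O(\log T)$ suffices.

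A certificate consists of the trace followed, for each stack, by a list of pairs $(e_1,o_1),\dots,(e_m,o_m)$. The beginning of the last pair is marked. Put $u_0=u$ and $u_i=e_io_i$. We require

$$\mathrm{even}(u_0)\#\cdots\#\,\mathrm{even}(u_{m-1})=e_1\#\cdots\#e_m,$$

and the analogous equation for the odd parts. Both sides of each equation are computed by transducers. Together, the two equations imply that $u_i=\mathrm{split}(u_{i-1})$ for all $i$. One more equation expresses the regular conditions: the format is right, the trace follows the finite control, and each $u_m$ is flat. This gives (a). For (b), run the stack machine and perform the splits. □

Theorem 5 has a converse. For a fixed HMM there is an integer $D$ such that $D^n\Pr(X,L)$ is obtained by multiplying $n$ integer matrices of constant size. A balanced product tree with fast integer multiplication [17] evaluates this number in time $\tilde O(n)$. Thus, *up to quasi-linear reductions, the decoding problems of fixed HMMs are exactly the problems* MAX$(f)$ *with $f$ quasi-linear*. In particular, every HMM is equivalent in this sense to some $H_\theta$.

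### *4.2. Constructing universal HMMs of small width*

The previous construction adds up several tests within one annotation, which takes many states per label. We now place the computation in the *sequence* and give each test its own annotation. If the sequence contains an error, an easily found annotation that detects it will beat all the difficult ones.

**Theorem 8.** *From any objective $f$ one can construct an HMM of width at most 2, and an HMM of width at most 3 and degree at most 2, such that decoding either of them is polynomial-time equivalent to* LEXMAX$(f)$.

**Proof.** Let $k\in\{2,3\}$ be the desired width. Let $E_{ij}$ be the $k\times k$ matrix whose only non-zero entry is a 1 in position $(i,j)$. Put $E_1=E_{12}$. Put $E_0=E_{21}$ if $k=2$, and $E_0=E_{23}$ if $k=3$.

Lemma 9 below converts an instance $x$ into integers $b_i\ge0$ and $c_i^0,c_i^1\ge1$ for $1\le i\le s$, together with a bound $B$. For every $0<\varepsilon<1/B$, solving LEXMAX$(f)$ on $x$ is equivalent to maximizing

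$$P_\varepsilon(z)=\mathbf 1^{\mathsf T}\prod_{i=1}^s\Bigl(I+(\varepsilon b_i+\varepsilon^2c_i^{z_i})E_{z_i}\Bigr)\mathbf 1\tag{3}$$

over $z\in\{0,1\}^s$.

*The sequences.* Let $G$ be a polynomial-time one-tape machine that computes these numbers from $x$ and then *displays* them. In a display, $G$ spends one step in a special control state while two tracks of its tape, numbered 0 and 1, hold binary numbers. The least significant bit is in the first cell, and blanks count as zeros.

For each $i$ in turn, $G$ makes a display of type 1 with $b_i$ on both tracks. It then makes a display of type 2 with $c_i^0$ on track 0 and $c_i^1$ on track 1. We make $G$ run for more than $\log B$ steps, and we regard a halting configuration as its own successor.

A *record* consists of a tag in $\{0,1,2\}$ and three non-empty fields, with separators. The first and third fields contain filler symbols. Each symbol of the middle field is a pair, so that this field holds two rows of equal length, called *current* and *next*. A sequence of records is *well formed* if it satisfies these conditions.

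- In each record, the current row is a configuration of $G$, with the control state written in the scanned cell. The next row is its successor, and the head stays inside the field.
- Each tag is the display type of the current row, or 0 if there is no display.
- The first current row is an initial configuration, and the last is a halting one.

The well-formed sequences form a regular language.

Suppose that a well-formed sequence has $m$ records, with field lengths $W_1,\dots,W_{3m}$. Its *defect* is

$$\Delta=|W_1-m|+\sum_{i=1}^{3m-1}|W_i-W_{i+1}|.\tag{4}$$

It is a *history* if $\Delta=0$ and the next row of each record but the last equals the current row of the following record. A history describes the entire run of $G$ on some instance $x$, and all its fields have length $W=m>\log B$. A history for a given $x$ can be computed in polynomial time.

*The automaton.* We describe a finite directed graph in which each edge carries a symbol and a non-negative matrix of size at most $k\times k$. A walk from a start vertex to an accepting vertex multiplies an initial row vector by the matrices on its edges. Its score is the sum of the resulting coordinates.

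We make each edge a separate label. This gives a weighted automaton whose states are pairs of a vertex and a coordinate, and whose annotations of non-zero score are such walks. Lemma 4, with three new labels, turns it into an HMM of width at most $k$.

The graph has three components. Each of them also tests well-formedness in its finite control, so all scores are zero on sequences that are not well formed. Matrices that we do not specify are identities.

Two of the components use the following operation on a record, which we call a *sweep*. It has a source coordinate $i$, a target coordinate $j$, and a rate $0<\rho\le1/2$.

- In the first field, each symbol multiplies the source by $\rho$.
- In the middle field, the $h$th symbol adds $d_h$ times the source to the target and then doubles the source. The finite control reads the digit $d_h\in\{0,1,2\}$ from the record.
- In the third field, each symbol multiplies the source by $1/(2\rho)$.

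Let $D=\sum_hd_h2^{h-1}$. If all three fields have length $W$, the sweep multiplies the vector by

$$I+\rho^WD\,E_{ij}.\tag{5}$$

For arbitrary field lengths $W,W',W''$, it multiplies the source by $\rho^{W-W'}(2\rho)^{W'-W''}$ and adds $\rho^WD$ times the old source to the target. If all digits are 0 or 1, then $D<2^{W'}$. In that case the sum of the coordinates grows by a factor of at most

$$\rho^{-|W-W'|-|W'-W''|}\bigl(1+(2\rho)^W\bigr).\tag{6}$$

*Length walks* have one coordinate, initially $k$. Such a walk chooses a coefficient in $\{-1,0,1\}$ for each of the differences $W_1-m$ and $W_i-W_{i+1}$. It multiplies its coordinate by $2^{11}$ raised to the resulting linear combination.

This can be done one symbol at a time. The control remembers the coefficient of $W_1-m$ and the at most two coefficients that involve the current field. It accepts only if the coefficient chosen for the non-existent difference after the last field is 0. The best length walk scores $k\,2^{11\Delta}$, and it is easy to find.

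*Copy walks* have two coordinates, initially $(1,k-2)$. Such a walk chooses two consecutive records and a cell symbol $\sigma$. It sweeps both records with source 1, target 2 and rate $1/2$. In the first record, the digit is 1 where the next row contains $\sigma$, and 0 elsewhere. In the second, the digit is 1 where the current row does not contain $\sigma$, and 0 elsewhere, except that the first digit is increased by one.

Suppose that $\Delta=0$. Let $D_\sigma$ and $D'_\sigma$ be the numbers whose bits mark the occurrences of $\sigma$ in these two rows. The two sweeps use $D=D_\sigma$ and $D=2^W-D'_\sigma$. By (5), the score is

$$k+2^{-W}(D_\sigma-D'_\sigma).$$

Both $\sum_\sigma D_\sigma$ and $\sum_\sigma D'_\sigma$ equal $2^W-1$. If the rows differ, some copy walk therefore scores at least $k+2^{-W}$. On any well-formed sequence there are $O(m)$ copy walks, so we can evaluate them all.

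*Main walks* have $k$ coordinates, all initially 1. At each record with tag 1, such a walk chooses a bit $z$ and remembers it until the next choice. Before the first choice, $z=0$. The walk sweeps each record with tag $j\in\{1,2\}$ at rate $32^{-j}$. It uses the source and target of $E_z$, and takes its digits from track $z$ of the current row.

When $k=3$, all matrices are upper triangular. A run is then determined by the annotation, its starting coordinate, and at most two changes of coordinate. Hence the HMM has degree at most 2.

*Comparing the walks.* A well-formed sequence falls into one of three cases.

First, suppose that $\Delta\ge1$. Every field has length at least $u=\max(1,m-\Delta)$, and $m\le\Delta+u$. By (6), every main walk scores at most

$$k\,2^{10\Delta}(1+16^{-u})^m\le k\,2^{10\Delta}\exp\bigl((\Delta+u)16^{-u}\bigr)\le k\,2^{10\Delta}e^{\Delta/8}<k\,2^{11\Delta}.$$

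So a length walk beats every main walk.

Second, suppose that $\Delta=0$ but the sequence is not a history. By (6), every main walk scores at most

$$k(1+16^{-W})^W\le k+6W\,16^{-W}<k+2^{-W}.$$

So a copy walk beats every main walk. In both of these cases, we decode in polynomial time by taking the best length walk or copy walk.

Third, suppose that the sequence is a history for $x$. All length walks and copy walks score exactly $k$. The main walks correspond to the vectors $z\in\{0,1\}^s$. Since $E_0^2=E_1^2=0$, formula (5) shows that the walk $z$ scores $P_\varepsilon(z)$, where $\varepsilon=32^{-W}<1/B$. This score exceeds $k$, because all $c_i^0$ and $c_i^1$ are positive. The optimal annotation is therefore the main walk that maximizes (3).

To solve LEXMAX$(f)$, we decode a history followed by !. Conversely, decoding takes one call to LEXMAX$(f)$ when the input is a history followed by $!\,\bot^j$, and no call otherwise. □

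**Lemma 9.** *Fix an objective $f$ and $k\in\{2,3\}$. From $x$ one can compute in polynomial time integers $b_i\ge0$ and $c_i^0,c_i^1\ge1$, and an integer $B\ge1$, such that $P_\varepsilon$ has the same unique maximizer $z^*$ for all $0<\varepsilon<1/B$. Given $x$, the vector $z^*$ and the answer $y^*$ to* LEXMAX$(f)$ *can be computed from each other in polynomial time.*

**Proof.** Read $y$ as a binary number. Then $y^*$ is the unique maximizer of $F(y)=2^{|y|}f(x,y)+y$. Build a circuit of NAND gates that computes the bits of $F(y)$. Introduce a 0–1 variable for each wire and a slack variable for each gate.

For a gate with inputs $u,u'$, output $w$ and slack variable $w'$, impose the equation $u+u'+2w+w'=3$. It forces $w=\mathrm{NAND}(u,u')$ and determines $w'$. Each left side is at most 5, so we can treat the equations as digits in base 6. This gives a single equation $b\cdot z=\tau$ with non-negative integer coefficients, whose 0–1 solutions correspond bijectively to the strings $y$.

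Choose non-negative even integers $r_i$ such that $r\cdot z=2F(y)$ on these solutions. Multiply $b$ and $\tau$ by the even number $2+\sum_ir_i$, and put

$$\Phi(z)=r\cdot z-(b\cdot z-\tau)^2.$$

This function is negative if $b\cdot z\ne\tau$, and equals $2F(y)$ otherwise. Its unique maximizer $z^*$ corresponds to $y^*$.

Expanding (3) in powers of $\varepsilon$ gives

$$P_\varepsilon(z)=k+\varepsilon\sum_ib_i+\varepsilon^2\Bigl(\sum_ic_i^{z_i}+Q(z)\Bigr)+\text{terms of degree at least 3},$$

where $Q(z)=\sum_{i<j}b_ib_j\,\mathbf 1^{\mathsf T}E_{z_i}E_{z_j}\mathbf 1$. The factor $\mathbf 1^{\mathsf T}E_{z_i}E_{z_j}\mathbf 1$ equals $z_i+z_j-2z_iz_j$ when $k=2$, and $z_i-z_iz_j$ when $k=3$.

Put $\Psi=\Phi$ when $k=2$, and $\Psi=\Phi/2$ when $k=3$. In both cases $\Psi$ is integer-valued and has the same terms in $z_iz_j$, $i<j$, as $Q$. Since $z_i^2=z_i$, we have $\Psi(z)-Q(z)=\beta_0+\sum_i\beta_iz_i$ with integers $\beta_i$. Set

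$$c_i^1=1+\max(\beta_i,0),\qquad c_i^0=1+\max(-\beta_i,0).$$

The coefficient of $\varepsilon^2$ is now $\Psi(z)$ plus a constant. Its value at $z^*$ exceeds its value at any other $z$ by at least 1.

Finally, let $B=k\prod_i(1+b_i+c_i^0+c_i^1)$. As a polynomial in $\varepsilon$, $P_\varepsilon(z)$ has non-negative coefficients whose sum is at most $B$. For $\varepsilon<1/B$, the terms of degree at least 3 therefore contribute between 0 and $\varepsilon^3B<\varepsilon^2$. They cannot change the maximizer. □

### *4.3. Consequences for classifying individual HMMs*

By Theorem 5, there is a value of $\theta$ for which decoding is polynomial-time equivalent to finding a proper divisor of an integer. For another value, it is equivalent to finding an isomorphism between two graphs. We now draw three general conclusions.

**Corollary 10.** *If* P ≠ NP*, there is an HMM whose decoding problem is neither solvable in polynomial time nor NP-hard under polynomial-time Turing reductions. It can be chosen in $\mathcal H(2,\infty)$, in $\mathcal H(3,2)$, or among the $H_\theta$ with $\theta$ in any given open subinterval of $(0,1)$.*

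**Proof.** Let $A$ be the NP-complete set of pairs consisting of a CNF formula and a partial assignment that extends to a satisfying one. Encode these pairs so that assigning one more variable does not change their length.

If P ≠ NP, Ladner's construction [12] gives a set $Z$ of lengths, decidable in time polynomial in the length, such that $A'=\{x\in A:|x|\in Z\}$ is neither in P nor NP-hard under Turing reductions. Let $f(x,y)=1$ if $|x|\in Z$ and $y$ begins with a satisfying extension, and let $f(x,y)=0$ otherwise.

An optimal $y$ decides whether $x\in A'$. Conversely, we can find the lexicographically greatest optimal $y$ by assigning variables one at a time and querying $A'$ on strings of length $|x|$. So MAX$(f)$ and LEXMAX$(f)$ are both Turing equivalent to $A'$. Now apply Theorems 5 and 8. □

**Corollary 11.** *If* P ≠ NP*, then the set of HMMs decodable in polynomial time, the set of HMMs that are NP-hard to decode, and the complements of these two sets all fail to be recursively enumerable. This remains true within $\mathcal H(2,\infty)$, within $\mathcal H(3,2)$, and within the family $H_\theta$ with dyadic $\theta$.*

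**Proof.** Let $M$ be a Turing machine started on an empty tape. Let $f_M$ be the satisfiability objective on instances $x$ such that $M$ halts within $|x|$ steps, and 0 on the other instances. Let $f'_M$ be defined in the same way with the two cases exchanged. Both objectives can be constructed from $M$.

If $M$ never halts, then maximizing $f_M$ is polynomial and maximizing $f'_M$ is NP-hard. If $M$ halts, the reverse holds. Theorems 5 and 8 are effective, so non-halting many-one reduces to each of the four sets. □

In particular, if P ≠ NP, every effectively given list of decidable sufficient conditions for polynomial-time decoding misses some tractable HMM.

Polynomial running times vary within the family as well. Define the *exponent* of a problem as the infimum of all $\beta\ge1$ for which a deterministic random access machine solves it in time $O(n^\beta)$. Let $s_3$ be the infimum of all $\delta$ for which 3-SAT with $v$ variables can be solved in time $O(2^{\delta v})$. The exponential time hypothesis [11] states that $s_3>0$.

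**Corollary 12.** *Under the exponential time hypothesis, the finite exponents of the problems* DECODE$(H_\theta)$*, with $\theta$ dyadic, are dense in $[1,\infty)$.*

**Proof.** Fix a rational $b>1/s_3$. Consider the problem of satisfying a 3-CNF formula with $v$ variables and no repeated clauses, padded to a length $\ell\ge2^{v/b}$. It is given by a quasi-linear objective.

For every $\epsilon>0$, self-reduction solves this problem in time $\tilde O(\ell^{b(s_3+\epsilon)})$. Conversely, an algorithm with running time $O(\ell^\beta)$, $\beta\ge1$, solves 3-SAT in time $O(2^{\beta v/b})$. The exponent is therefore $bs_3$. The quasi-linear reductions of Theorem 5 preserve it. □

## 5. Computing the most probable annotation in the remaining classes

We now prove the algorithmic half of Theorem 3. Throughout this section the HMM is fixed, and we delete the states that it cannot reach. All arithmetic is exact, on rationals with $O(n)$ bits.

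A *monomial* is a product of at most $n$ numbers of the form $\iota(v)e_v(\sigma)$ or $a(u,v)e_v(\sigma)$. Its value depends only on how often each factor occurs. Monomials therefore take only polynomially many values, an observation also used in [4, Section 5.4]. In the classes below, the probability of an annotation can take exponentially many values, so we apply this observation only to parts of it.

### *5.1. Linearly many paths per annotation*

We use the following consequence of the ambiguity criterion of Weber and Seidl [18]. If a finite automaton has no constant bound on the number of accepting runs per word, then there are words $u,w,u'$ such that $uw^ju'$ has at least $j$ accepting runs for every $j$.

**Theorem 13.** *Every fixed HMM of degree at most 1 can be decoded in polynomial time.*

**Proof.** Add a start state $q_0$ with $a(q_0,v)=\iota(v)$. For a letter $\gamma=(\sigma,\lambda)$, let $M_\gamma(u,v)=a(u,v)e_v(\sigma)$ if $v$ has label $\lambda$, and 0 otherwise. The runs from $q_0$ on $X\otimes L$ are the state paths of non-zero probability for $(X,L)$.

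Call a state $v$ *early* if there is a constant bound on the number of runs from $q_0$ to $v$ on any one word. Call it *late* otherwise. The state $q_0$ is early, and every successor of a late state is late.

We claim that for a late state $v$, there is a constant bound on the number of runs that start in $v$ and read a given word. Suppose not. Apply the criterion above once to the runs from $q_0$ to $v$, and once to the runs that start in $v$. For each $j$, this gives two words of length $O(j)$ with at least $j$ such runs each. Their concatenation has at least $j^2$ runs from $q_0$, which contradicts the bound on the degree.

List the early states first, so that

$$M_\gamma=\begin{pmatrix}A_\gamma&B_\gamma\\0&C_\gamma\end{pmatrix}.$$

For $w=X\otimes L$, let $\alpha_i$ be row $q_0$ of $A_{w_1}\cdots A_{w_i}$, and let $\beta_i=C_{w_{i+1}}\cdots C_{w_n}\mathbf 1$. Grouping paths by the step at which they enter the late states gives

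$$\Pr(X,L)=\alpha_n\mathbf 1+\sum_{i=1}^n\alpha_{i-1}B_{w_i}\beta_i.\tag{7}$$

Each coordinate of $\alpha_i$ and of $\beta_i$ is a sum of a bounded number of monomials. For the given $X$, let $\mathcal A_i$ and $\mathcal B_i$ be the sets of values that these vectors take as $L$ varies. Both sets have polynomial size. We compute the sets $\mathcal A_i$ from left to right and the sets $\mathcal B_i$ from right to left.

Now form a layered graph whose $i$th layer is $\mathcal A_i\times\mathcal B_i$, for $0\le i\le n$. For each label $\lambda$, put $\gamma=(X_i,\lambda)$. Join $(\alpha,\beta)$ in layer $i-1$ to $(\alpha',\beta')$ in layer $i$ whenever

$$\alpha'=\alpha A_\gamma\quad\text{and}\quad\beta=C_\gamma\beta'.$$

Give this edge the label $\lambda$ and the weight $\alpha B_\gamma\beta'$. Give each vertex $(\alpha,\beta)$ of the last layer the additional weight $\alpha\mathbf 1$.

The sets $\mathcal A_0$ and $\mathcal B_n$ are singletons. The labels of a path through all layers thus determine its vectors $\alpha$ from the left and its vectors $\beta$ from the right. So these paths correspond bijectively to annotations. By (7), the sum of the weights on a path is the probability of its annotation. A heaviest path can be found in polynomial time. □

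### *5.2. Two states per label and polynomially many paths*

For width 2, we discard partial annotations that are dominated by others. Such pruning is used for Bayesian networks in [7]. We prove that, for finite degree, it leaves only polynomially many candidates.

**Theorem 14.** *Every fixed HMM of width at most 2 and finite degree can be decoded in polynomial time.*

**Proof.** Add dummy states without transitions so that each label has exactly two states, and fix an order on each pair. Let $L$ be an annotation of a prefix $X_1\dots X_n$ of the input. Its *forward vector* $\phi(L)$ lists the probabilities of generating $X_1\dots X_n$ with labels $L$ and ending in each of the two states with label $L_n$. Then

$$\phi(L)=(1,0)\,T_1T_2\cdots T_n.$$

For $i\ge2$, the $2\times2$ matrix $T_i$ has entries $a(u,v)e_v(X_i)$, where $\lambda(u)=L_{i-1}$ and $\lambda(v)=L_i$. The first row of $T_1$ has entries $\iota(v)e_v(X_1)$, and its second row is zero.

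For each position and each last label, the algorithm stores the forward vectors that are maximal in the coordinatewise order, with one annotation for each. The matrices are non-negative, so every maximal vector can be obtained by extending a maximal vector at the previous position. At the end, we return an annotation whose vector has the largest sum. It remains to bound the number of maximal vectors.

Fix $L$, and let $i$ be the last index for which $T_i$ has a zero row or a zero column. The forward vector at position $i$ has the form $\mu\xi$, where $\mu\ge0$ is a scalar and $\xi$ is a row of $T_i$ or a unit vector. Thus $\xi$ belongs to a fixed finite set.

In every later matrix, both diagonal entries or both antidiagonal entries are non-zero. We can therefore name the two states at each position $j\ge i$ *upper* and *lower*, in such a way that all entries from upper to upper and from lower to lower are non-zero. Call step $j>i$ *descending* if the entry of $T_j$ from upper to lower is non-zero. Call it *ascending* if the entry from lower to upper is non-zero. A step may be both.

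Put $j_0=i$. Let $j_1$ be the first descending step after $j_0$, let $j_2$ be the first ascending step after $j_1$, and continue alternately. We claim that $j_{2m}$ does not exist, where $m=|V|$.

Suppose that it does. From the upper state at position $j_{2h-2}$ to the upper state at position $j_{2h}$ there are two different paths: one stays upper, and the other descends and ascends again. Two of the $m+1$ upper states at positions $j_0,j_2,\dots,j_{2m}$ coincide. Some reachable state then has two different cycles with the same symbols and labels. Repeating them gives exponentially many paths for one annotation, although the degree is finite. This proves the claim.

Divide the steps after $i$ into at most $4m$ *phases*. Each of the steps $j_1,j_2,\dots$ is a phase, and so is each maximal interval of the other steps. Such an interval has no descending step or no ascending step. In the order upper, lower, its matrices are therefore all triangular in the same direction, and their product has one zero entry and two monomial entries. A phase of one step has only monomial entries. In either case, all but one entry of the product come from a set of polynomial size. We call the remaining entry *free*.

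The *signature* of $L$ consists of the following data:

- the position $i$, the label $L_i$ and the vector $\xi$;
- the positions at which the phases end, and the labels at these positions;
- for each phase, its product matrix in the original order of states, with the free entry replaced by a mark.

There are only polynomially many signatures.

Suppose that $L$ and $L'$ have the same signature and that both forward vectors are maximal. Form $L''$ by taking the prefix of length $i$ with the larger scalar $\mu$ and, in each phase, the labels that give the larger free entry. The pieces fit together because their labels agree at the boundaries. By non-negativity, $\phi(L'')\ge\phi(L)$ and $\phi(L'')\ge\phi(L')$. Maximality then gives $\phi(L)=\phi(L'')=\phi(L')$. Hence there is at most one maximal vector per signature. □

## 6. Conclusion

We have shown that the exact decoding problems of fixed HMMs are, up to polynomial-time equivalence, the NP optimization problems. A single parameter of a single model is enough to reach them all. Unless P = NP, individual HMMs do not divide into polynomial and NP-hard ones, and no algorithm recognizes either kind.

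Classes defined by width and degree do have a complete classification. Each such class either contains only polynomially decodable models or realizes every NP optimization problem with lexicographic tie-breaking. A universal class still contains many tractable models, such as those that satisfy the critical edge conditions of [4].

Some questions remain open. Our constructions use exact relations between probabilities, so they do not rule out a dichotomy for generic probabilities on a given topology. We have not tried to minimize the number of states of $H_\theta$, and the number of labels in Theorem 8 depends on the objective; it would be interesting to find the smallest universal family. Finally, our construction of width 2 needs tie-breaking and a polynomial increase in input length. We do not know whether either is necessary.

## References

[1] S. Almagor, U. Boker, O. Kupferman, What's decidable about weighted automata?, in: ATVA 2011, Lecture Notes in Comput. Sci., vol. 6996, Springer, 2011, pp. 482–491.

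[2] S. Arora, B. Barak, Computational Complexity: A Modern Approach, Cambridge University Press, 2009.

[3] F.-J. Brandenburg, Multiple equality sets and Post machines, J. Comput. System Sci. 21 (1980) 292–316.

[4] B. Brejová, D.G. Brown, T. Vinař, The most probable annotation problem in HMMs and its application to bioinformatics, J. Comput. System Sci. 73 (2007) 1060–1077.

[5] F. Casacuberta, C. de la Higuera, Computational complexity of problems on probabilistic grammars and transducers, in: ICGI 2000, Lecture Notes in Comput. Sci., vol. 1891, Springer, 2000, pp. 15–24.

[6] L. Daviaud, M. Jurdziński, R. Lazić, F. Mazowiecki, G.A. Pérez, J. Worrell, When are emptiness and containment decidable for probabilistic automata?, arXiv:1804.09077, 2018.

[7] C.P. de Campos, New results for the MAP problem in Bayesian networks, arXiv:1007.3884, 2010.

[8] T. Feder, M.Y. Vardi, The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory, SIAM J. Comput. 28 (1998) 57–104.

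[9] N. Fijalkow, C. Riveros, J. Worrell, Probabilistic automata of bounded ambiguity, in: CONCUR 2017, LIPIcs, vol. 85, 2017.

[10] F.C. Hennie, R.E. Stearns, Two-tape simulation of multitape Turing machines, J. ACM 13 (1966) 533–546.

[11] R. Impagliazzo, R. Paturi, On the complexity of $k$-SAT, J. Comput. System Sci. 62 (2001) 367–375.

[12] R.E. Ladner, On the structure of polynomial time reducibility, J. ACM 22 (1975) 155–171.

[13] R.B. Lyngsø, C.N.S. Pedersen, The consensus string problem and the complexity of comparing hidden Markov models, J. Comput. System Sci. 65 (2002) 545–569.

[14] M. Nánási, T. Vinař, B. Brejová, Sequence annotation with HMMs: New problems and their complexity, arXiv:1210.2587, 2012.

[15] M. Nasu, N. Honda, Mappings induced by PGSM-mappings and some recursively unsolvable problems of finite probabilistic automata, Inform. and Control 15 (1969) 250–273.

[16] G. Rote, Probabilistic finite automaton emptiness is undecidable for a fixed automaton, arXiv:2412.05198, 2024.

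[17] A. Schönhage, V. Strassen, Schnelle Multiplikation großer Zahlen, Computing 7 (1971) 281–292.

[18] A. Weber, H. Seidl, On the degree of ambiguity of finite automata, Theoret. Comput. Sci. 88 (1991) 325–349.
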